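# Lagrangian Primal Recovery with Steplengths α/k: Undecidability on Knapsack Problems of Fixed Size

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the subgradient method with steplengths $\alpha/k$, started at zero, on the lagrangian dual of a mixed integer program. Its multipliers converge, and the averages of its inner solutions approach the optimal set of the convexified problem. We show that the inner solutions can nevertheless carry out any computation. On multidimensional 0–1 knapsack problems of a fixed size, with integer data and a linear relaxation that has several optimizers, it is undecidable whether an inner solution is ever optimal. On such problems the averages can diverge or converge to an uncomputable point, and deciding whether they converge is $\Pi^0_3$-complete. Uniqueness of the convexified optimizer makes the averages converge, but does not restore decidability for general subsystems. For one fixed system with ten coupling constraints and vertex inner solutions, it remains undecidable from the cost vector whether an inner solution is ever feasible.**

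## I. Introduction

We consider programs of the form

$$\left\{\begin{array}{ll} \underset{x}{\text{minimize}} & \sum_{i\in I} c_i^\top x_i \\ \text{subject to} & \sum_{i\in I} H_i x_i \leq b \\ & x_i \in X_i \qquad \forall i \in I, \end{array}\right. \tag{$\mathcal{P}$}$$

with rational data, $m$ coupling constraints and compact mixed integer polyhedral sets $X_i$. We call $\mathcal P$ a *knapsack problem* if $X_i=\{0,1\}$, $H_i\ge 0$, $c_i<0$ and $b>0$.

Vujanic, Mohajerin Esfahani, Goulart and Morari [17] solve such programs by dualizing the coupling constraints. They run the subgradient method with steplengths $\alpha/k$ and average the minimizers of the lagrangian, which they call *inner solutions*. Once the average has settled, they repair it. They note that the inner solutions themselves may be infeasible, and they assume a unique convexified optimizer so that the average has a limit.

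We ask what the sequence of inner solutions can do while the multipliers converge. Can one tell from the data whether it will contain a useful solution? Without uniqueness, can one tell when its average has settled? The answer to both questions is no, because the sequence can simulate an arbitrary counter machine.

### *Previous Results and Current Contribution*

Primal averaging goes back to Shor [14] and was developed in [13], [9], [2], [11], [8]. The guarantees in these works concern the objective value, the constraint violation and the distance to the optimal set. Feasibility of the inner solutions can be enforced, under further assumptions, by tightening $b$ [18], [6]. We study the untightened iteration.

Nonconvergent iterates have been constructed for the Frank–Wolfe method [4], and for the subgradient method on nonconvex functions [12]. Prediction problems are PSPACE-hard for the simplex method [7], and for online gradient descent on a prescribed sequence of losses [5]. Replicator dynamics in general games is Turing complete [1]. Closest to our mechanism is the work of Bettin, Molteni and Sanna [3] on greedy signed harmonic sums, which are the subgradient iterates for $|\lambda-\tau|$. They show that differences of consecutive steplengths govern a fine structure in the signs. We use the first of these differences as a unit of memory.

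We know of no earlier undecidability result for the subgradient method with steplengths $\alpha/k$ on a polyhedral convex function. Our contributions are as follows.

- For knapsack problems of a fixed size, it is undecidable whether an inner solution is ever optimal (Theorem 1).
- For knapsack problems of a fixed size, the averages can reproduce, along a segment of optimizers, the lower and upper limit of any computable sequence in $[0,1]$ (Theorem 2). This determines the complexity of deciding convergence, and rules out a computable rule for stopping near the limit (Corollary 1).
- With one general subsystem and vertex inner solutions, it is undecidable whether an inner solution is ever feasible, even for $m=10$ and under both assumptions of [17] (Theorem 3).

Section II explains how the dual iterates can store counters. Section III treats knapsack problems, and Section IV treats the case of a unique optimizer. The longer proofs are in the Appendix.

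### *Notation*

Iterations are written in brackets, as in $\lambda^{[k]}$. We put $s_k=1/k$ and $\delta_k=s_k-s_{k+1}=1/(k(k+1))$. The matrix $H$ has blocks $H_i$, and $\mathbf 1$ is the vector of ones. The projection onto the nonnegative orthant is $\mathrm P_+$. The Euclidean norm is $|\cdot|$ and the $\ell_1$ norm is $\|\cdot\|_1$.

## II. Storing counters in the dual iterates of $\mathcal P$

The first phase of [17, Algorithm 1] starts from $\lambda^{[1]}=0$ and computes

$$x_i^{[k]}\in\arg\min_{x_i\in X_i}\big(c_i+H_i^\top\lambda^{[k]}\big)^\top x_i,\qquad \lambda^{[k+1]}=\mathrm P_+\Big(\lambda^{[k]}+\frac{\alpha}{k}\big(Hx^{[k]}-b\big)\Big), \tag{1}$$

together with the averages $\bar x^{[k]}=\frac1k\sum_{j\le k}x^{[j]}$. Let $\mathcal P_{\rm LP}$ be the program obtained by replacing each $X_i$ with $\operatorname{conv}(X_i)$. If it is feasible, then $\lambda^{[k]}$ converges to a dual optimizer, and every accumulation point of $\bar x^{[k]}$ solves $\mathcal P_{\rm LP}$ [2]. The analysis in [17] uses two assumptions.

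*Assumption 1:* $\mathcal P_{\rm LP}$ has exactly one optimizer.

*Assumption 2:* Each $X_i$ contains $0$, and $H_ix_i\ge0$ on $X_i$.

Our results hold for any fixed rational $\alpha>0$. Multiplying $c$ and $\alpha$ by the same positive number leaves the inner solutions unchanged, so we take $\alpha=1$. The substitution $(H,b,c)\mapsto(\kappa H,\kappa b,\kappa^2c)$ with $\kappa>0$ also leaves them unchanged, so rational data can be made integer.

*Example 1:* Take one binary variable with $H=2$, $b=1$ and $c=-2$, and let $y=\lambda-1$. If $0<y^{[k]}<s_k$, the next two inner solutions are $0,1$, and $y^{[k+2]}=y^{[k]}-\delta_k$. If $-s_k<y^{[k]}<0$, they are $1,0$, and $y^{[k+2]}=y^{[k]}+\delta_k$. Two iterations thus report the sign of $y$ and change it by one unit $\delta_k$. The interval $(-s_k,s_k)$ shrinks to a point, but the number of units it holds grows without bound.

### A. Counter machines and register machines

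A *counter machine* has finitely many states and finitely many counters with values in $\mathbb N$. Its input is the initial content of the counters. A state does one of three things:

- it increments a counter;
- it decrements a counter if this is positive, and takes a separate *zero branch* otherwise;
- it stops.

Counter machines compute all partial recursive functions. Moreover, there is a machine with two counters for which it is undecidable whether it stops on a given input [10, Chs. 11 and 14].

Example 1 suggests an intermediate model, which we call a *register machine*. It has finitely many states and a vector $z$ of real registers. It executes one instruction at each of the times $k=K,K+D,K+2D,\dots$, where $D\in\{2,3\}$. There may be a stop state. Every other state $q$ has a register index $j$, an integer $a$ with $|a|\le8$, and one of two types.

- A *shift* adds $a\delta_k$ to $z_j$. Its only outcome is called $+$.
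- A *test* has $a>0$. If $z_j>0$, it subtracts $a\delta_k$ from $z_j$ and has outcome $+$. If $z_j<0$, it adds $a\delta_k$ and has outcome $-$. If $z_j=0$, either is allowed.

The next state is determined by $q$ and the outcome.

### B. Counting with a shrinking unit

We store a counter value $n$ as $z_j\approx8n\delta_k$. Since $\delta_k$ decreases, a stored value deteriorates and must be rewritten regularly.

Let $M$ be a counter machine with $p$ counters, each state of which carries a label $0$ or $1$. We define a machine $M^+$ with three more counters. The *state counter* holds the number of the current state of $M$. The *clock* and the *scratch counter* start at zero.

A *sweep* takes each counter other than the scratch counter in turn, and moves its content to the scratch counter and back. Each move is a loop "decrement, increment", which is left through its zero branch. Round $t=1,2,\dots$ of $M^+$ has two parts.

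(a) Read the state of $M$ by emptying the state counter, and stop if it is a stop state. Otherwise execute its instruction, write the next state into the state counter, and increment the clock.

(b) Let $\ell_t$ be the label of the state just executed. Run copy number $\ell_t$ of a routine made of $R$ consecutive sweeps, each with its own states.

We take $R=540\,C$, where $C=12(p+2)$. The labels matter only for Theorem 2.

*Lemma 1:* From $M$ one can compute a register machine with $p+3$ registers and the following property. Let $N$ bound the input and the number of states of $M$, and let $K\ge R(N+1)^2$. Start at time $K$ with $z$ equal to $8\delta_K$ times the initial counters of $M^+$. Then, for $D\in\{2,3\}$, every run follows the run of $M^+$, and at each instruction time

$$\|z\|_1\le10(p+3)\,k^{-3/2}. \tag{2}$$

An increment takes one register instruction. A decrement takes two, or three on the zero branch.

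*Proof:* See Appendix A. ∎

## III. Knapsack problems that simulate counter machines

We now turn the register machine of Lemma 1, with $D=3$, into a knapsack problem. Let $\eta=\sum_{k<K}s_k$.

### A. The instance

*Items.* A shift $q$ has *control items* $q^1,q^2,q^+$. A test $q$ has control items $q^1,q^2,q^+,q^-$ and two *probes* $\pi_q^1,\pi_q^2$. The stop state has control items $q^1,q^2$, and we call the second one the *goal*. There are two further items, the *valve* and the *starter*.

*Successors.* The successors of $q^1$ are $q^2$ and $\pi_q^2$. Those of $q^2$ are $q^+$ and $q^-$. Those of $q^\pm$ are $r^1$ and $\pi_r^1$, where $r$ is the state that follows the outcome $\pm$. Those of the starter are $r^1$ and $\pi_r^1$ for the initial state $r$. Items that do not exist are omitted from these lists.

*Resources.* There is a *fuel* resource, with index $0$, and one resource for each register. In addition, every item except the goal and the valve owns a resource called its *flag*. The flags of the control items and of the starter are the *control flags*. Table I gives the capacities and the main weights.

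| | fuel | register $j$ of $q$ | other registers | own flag |
|---|---|---|---|---|
| capacity | 1 | 50 | 50 | 1000 |
| $q^1$, $q^2$ of a shift | 1 | $50+a$, $50-a$ | 50 | 1100 |
| $q^1$, $q^2$ of a test | 1 | $50-a$ | 50 | 1100 |
| $q^+$, $q^-$ | 1 | 50 | 50 | 1100 |
| $\pi_q^1$, $\pi_q^2$ | 0 | $2a$ | 0 | 2500, 1100 |
| $q^1$ of the stop state | 1 | 50 | 50 | 2000 |
| goal | 1 | 50 | 50 | none |
| valve | 10 | 0 | 0 | none |
| starter | $\eta$ | $50\eta$ | $50\eta$ | see text |

TABLE I. CAPACITIES AND WEIGHTS.

The remaining weights are as follows.

- On a control flag, the successors of the owner have weight $0$. The starter, when it is not the owner, has weight $100\eta$. All other non-owners have weight $100$.
- The weight of the starter on its own flag is chosen so that this row of $H$ sums to $1000\eta+100s_{K-1}$.
- Apart from its owner, the flag of $\pi_q^1$ is used only by $q^+$, and that of $\pi_q^2$ only by $q^-$. Both weights are $100$.

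*Costs.* Put $\hat\lambda=\mathrm P_+(H\mathbf 1-\eta b)$, and let $z$ be the initial register vector. Define

$$\lambda^\circ_0=\hat\lambda_0+1000s_K,\qquad \lambda^\circ_j=\hat\lambda_j-z_j\ \text{ on the registers},\qquad \lambda^\circ=0\ \text{ on the flags},$$

and set $c_i=-H_i^\top\lambda^\circ$. With $y=\lambda-\lambda^\circ$, item $i$ is selected when its *reduced cost* $H_i^\top y$ is negative, and rejected when it is positive.

The fuel is kept slightly too cheap, which makes every control item attractive. A selected control item overuses its flag. For one iteration, the resulting price blocks all control items and probes except its successors. The projection then resets that price to zero. The valve keeps the discount on the fuel proportional to $s_k$, so that the discount never outweighs a flag.

*Lemma 2:* Let $K$ exceed a threshold computable from $M$ and its input, and let ties in (1) be broken arbitrarily. Then $x^{[1]}=\mathbf 1$ and $x^{[k]}=0$ for $1<k<K$. From time $K$ on, the iteration follows a run of the register machine in the following sense.

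1. If a shift or test $q$ is executed at time $k$, the control items selected at times $k,k+1,k+2$ are $q^1,q^2,q^\pm$, respectively, according to the outcome. In a test, $\pi_q^1$ is selected at time $k$ if the outcome is $-$, and $\pi_q^2$ at time $k+1$ if it is $+$. Nothing else is selected, except possibly the valve.
2. If the stop state is reached at time $k$, then $x^{[k+1]}$ consists of the goal alone.
3. If the run never stops, the valve is selected at a set of times of density zero.

*Proof:* See Appendix B. ∎

The numbers of items and resources depend on $M$, but not on its input.

### B. Consequences for primal recovery

*Theorem 1 (inner solutions):* There are fixed values of $m$ and $|I|$ for which it is undecidable whether (1), applied to a given knapsack problem of that size with integer data, ever produces an optimal solution of $\mathcal P$. This holds for every tie-breaking rule. It holds even under the promise that there is no duality gap, and that either some inner solution is optimal or $0$ is the only feasible one.

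*Proof:* Apply the construction to a fixed machine $M$ with undecidable halting problem. Every feasible point of $\mathcal P_{\rm LP}$ has cost $-(\lambda^\circ)^\top Hx\ge-(\lambda^\circ)^\top b$. The goal alone is feasible and attains this value. Hence it is optimal and there is no gap.

If $M$ stops, this solution appears by Lemma 2. If $M$ does not stop, every nonzero inner solution contains a control item that exceeds the capacity of its own flag. ∎

With a computable tie-breaking rule, $\bar x^{[k]}$ is a computable sequence of rational vectors. The next theorem shows that, along a suitable segment, this is the only restriction on its lower and upper limits.

*Theorem 2 (averages):* There are fixed values of $m$ and $|I|$, and distinct rational points $x^{(0)},x^{(1)}\in[0,1]^{I}$, with the following property. From any program for a sequence of rationals $\beta_n\in[0,1]$ one can compute a knapsack problem of that size, with integer data, for which $x^{(0)}$ and $x^{(1)}$ solve $\mathcal P_{\rm LP}$. For every tie-breaking rule, the set of accumulation points of $\bar x^{[k]}$ is

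$$\Big\{(1-\theta)x^{(0)}+\theta x^{(1)}\ \Big|\ \liminf_n\beta_n\le\theta\le\limsup_n\beta_n\Big\}.$$

*Proof:* See Appendix C. ∎

*Corollary 1:* Consider knapsack problems of the size in Theorem 2, with integer data, and break ties by $x_i=0$.

1. On some instance the averages diverge. On another they converge to an uncomputable point.
2. The set of instances on which the averages converge is $\Pi^0_3$-complete. In particular, it is undecidable even with an oracle for the halting problem.
3. There is an $\varepsilon>0$ such that no algorithm, given an instance on which the averages converge, always returns an index $k_{\max}$ with $\bar x^{[k_{\max}]}$ within $\varepsilon$ of the limit.

*Proof:* See Appendix C. ∎

Thus Assumption 1 does more than simplify the statements of [17]. Without it, no computable choice of $k_{\max}$ ensures that the average has settled.

*Remark 1:* The vanishing steplength is essential. In a knapsack problem the multipliers are bounded, since a sufficiently expensive resource is not used. With a constant rational steplength they also lie in a lattice. If ties are broken by $x_i=0$, the iteration is then eventually periodic. Its averages converge, and the questions above become decidable.

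*Remark 2:* The regime $|I|\gg m$ is no easier. One can add any number of items that are profitable enough to be always selected, and add their weights to $b$. This changes neither the multipliers nor the selection of the original items.

## IV. An example with a unique optimizer

The instances of Section III violate Assumption 1, and they rely on the projection. If a general subsystem is allowed, neither feature is needed. Following [18, Def. 2.1], we take the inner solutions in this section to be vertices of $\operatorname{conv}(X_i)$.

*Theorem 3:* There are a single subsystem $X\subset\mathbb Z\times\mathbb R^{10}$, a matrix $H$ with $m=10$ rows and a vector $b$, all rational and satisfying Assumption 2, for which the following problem is undecidable. Given a rational cost vector for which Assumption 1 holds, does (1) ever produce an inner solution that is feasible for $\mathcal P$? This holds for every rule for choosing among the minimizing vertices.

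*Proof:* See Appendix D. ∎

*Remark 3:* In the proof, the projection is inactive until a feasible solution appears, and changing the cost amounts to changing the starting point. We therefore also obtain one fixed polyhedral convex function on $\mathbb R^{10}$ with some marked linear pieces. Consider the unconstrained subgradient method with steplengths $1/k$, using the gradient of an active piece at each step. It is undecidable, from the rational starting point, whether it ever uses a marked piece.

*Remark 4:* All our instances depend on exact relations among the data, and we make no claim about typical instances. We do not know whether undecidability persists for knapsack problems that satisfy Assumption 1.

## APPENDIX

Every requirement below that $K$ be large is a computable one.

### A. Proof of Lemma 1

We translate $M^+$ instruction by instruction. An increment becomes a shift with $a=8$. A decrement becomes a shift with $a=-4$, followed by a test with $a=4$. The outcome $+$ completes the decrement. The outcome $-$ leads to a further test with $a=1$, which we call a *calibration*. Both outcomes of the calibration lead to the zero branch.

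Let the *ideal value* of register $j$ be $8$ times the counter, reduced by $4$ between the shift and the first test of a decrement. Let the *error* $e_j$ be $z_j/\delta_k$ minus the ideal value. We prove by induction that $|e_j|\le2$ at every instruction time. This suffices for a correct simulation, because the ideal value at the first test of a decrement is at least $4$ for a positive counter, and is $-4$ otherwise.

Suppose the bound has held so far. In round $t$ all counters are at most $N+t$, so $|z_j|/\delta_k\le10(N+t)$. Part (a) takes at most $C(N+t)$ register instructions, and so does each sweep. Because of the clock, each sweep in round $\tau$ takes at least $\tau$ instructions. Hence, during round $t$,

$$k\ge K+Rt(t-1)\ge R\big((N+1)^2+(t-1)^2\big)\ge R(N+t)^2/2. \tag{3}$$

A calibration turns an error in $[-2,2]$ into one in $[-1,1]$. Every other instruction changes $z_j/\delta_k$ and the ideal value by the same amount. The only remaining effect is the change of unit from $\delta_k$ to $\delta_{k+D}$. Since $1\le\delta_k/\delta_{k+D}\le1+9/k$, this changes each error by at most

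$$\frac{90(N+t)}{k}\le\frac{180}{R(N+t)}.$$

The total over one sweep, or over one part (a), is at most $180C/R=1/3$.

Every sweep calibrates every register. The time since the last calibration of a register, or since the start, is therefore covered by two sweeps and one part (a). The initial errors are zero, so $|e_j|\le1+3\cdot\frac13=2$. Finally, (3) gives $N+t\le\sqrt k$, which implies (2). ∎

### B. Proof of Lemma 2

Take $K\ge500$ so large that Lemma 1 applies, that (2) gives $\|z\|_1\le s_k/2$, and that $900\eta\ge2500+100|I|$. Then the starter has weight at least $100\eta$ on every control flag, including its own. The vector $\hat\lambda$ equals $100s_{K-1}$ on the flag of the starter and $0$ on all other flags. It is at least $1$ on the fuel and at least $42$ on each register. In particular, every $c_i$ is negative.

*The start.* At $\lambda^{[1]}=0$ all items are selected. As long as nothing is selected afterwards,

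$$\lambda^{[k]}=\mathrm P_+\Big(H\mathbf 1-b\sum_{i<k}s_i\Big),\qquad k\ge2.$$

This vector decreases to $\hat\lambda$ at $k=K$. For $1<k<K$ we thus have $y_0\ge-1000s_K$ and $y_j\ge50s_K$ on each register. The flag of the starter has price at least $100s_{K-1}$.

It follows that the reduced cost of a control item is at least $(42\cdot50-1000)s_K>0$. That of the starter is at least $\eta(50\cdot50-1000)s_K>0$, and that of a probe is positive. That of the valve is at least $10^4(s_{K-1}-s_K)>0$. So nothing is selected, and $\lambda^{[K]}=\hat\lambda$.

*The invariant.* We show that the following hold for $k\ge K$, up to the time at which the stop state is reached.

(i) Exactly one control flag has a positive price, which lies in $[100s_{k-1},300s_{k-1}]$. Its owner $u$ is the control item selected at time $k-1$, or the starter if $k=K$.

(ii) $\varphi_k\doteq-k\,y_0^{[k]}$ lies in $[990,5000]$.

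(iii) The register part of $y^{[k]}$ has $\ell_1$ norm at most $9s_k$.

(iv) At instruction times, the register part equals $z$ and the probe flags have price zero.

All four hold at $k=K$. Deviations of the sizes in (ii) and (iii) leave the prices of the fuel and the registers positive, so the projection acts only on flags.

Call a control item or probe *blocked* if it uses a flag of price at least $100s_k$. The registers contribute at most $58\cdot9s_k=522s_k$, in absolute value, to the reduced cost of such an item. This has the following consequences.

- A blocked item has reduced cost at least $(10^4-5000-522)s_k>0$. By (i), all control items and probes other than the successors of $u$ are blocked.
- A control item that uses no flag of positive price has reduced cost at most $(522-990)s_k<0$.
- A probe that uses no flag of positive price has reduced cost exactly $2ay_j$.

The starter has reduced cost at least $\eta(10^4-5000-450)s_k>0$, so it is not selected.

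*One instruction.* Let $q$ be executed at time $k$. By the above, the only control item selected at time $k$ is $q^1$, and the only one at time $k+1$ is $q^2$.

If $q$ is a shift, $y_j$ becomes $z_j+as_k$ and then $z_j+a\delta_k$. The item $q^+$ follows at time $k+2$.

If $q$ is a test, $\pi_q^1$ has reduced cost $2az_j$ at time $k$. There are two cases.

- *$\pi_q^1$ is selected.* This requires $z_j\le0$. Then $y_j$ becomes $z_j+as_k>0$, so $\pi_q^2$ is rejected and $y_j$ becomes $z_j+a\delta_k$. The flag of $\pi_q^1$ has price $1500s_k$ at time $k+1$, and $1500s_k-1000s_{k+1}\ge500s_k$ at time $k+2$. Hence $q^+$ is blocked and $q^-$ is selected. The price is zero at time $k+3$, since $1500s_k<1000(s_{k+1}+s_{k+2})$.
- *$\pi_q^1$ is rejected.* This requires $z_j\ge0$. Then $y_j$ becomes $z_j-as_k<0$, so $\pi_q^2$ is selected and $y_j$ becomes $z_j-a\delta_k$. The flag of $\pi_q^2$ has price $100s_{k+1}$ at time $k+2$ and zero at time $k+3$. Hence $q^-$ is blocked and $q^+$ is selected.

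The items $q^\pm$ leave the registers unchanged. Every other probe flag has load at most $100$ and stays at zero. This gives (iii) and (iv).

At each of the three times, the selection consists of one control item, at most one probe, and possibly the valve. The flag of that control item has load between $1100$ and $1300$. The previous control flag has load at most $100$, so its price returns to zero. All other control flags have load at most $300$. This gives (i).

For (ii), note that the control item uses exactly the capacity of the fuel. Hence

$$\varphi_{k+1}=(1+1/k)\big(\varphi_k-10\,x^{[k]}_{\rm valve}\big).$$

By (i), the reduced cost of the valve lies between $10^4s_{k-1}-10\varphi_ks_k$ and $3\cdot10^4s_{k-1}-10\varphi_ks_k$. So the valve is rejected if $\varphi_k\le1000$ and selected if $\varphi_k\ge4000$. For $k\ge500$ this keeps $\varphi_k$ in $[990,5000]$. The induction is complete, and part 1 follows.

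*Stopping.* If the stop state is reached at time $k$, its item $q^1$ is selected. At time $k+1$ its flag has price at least $1000s_k$, and all other flags have price zero. Properties (ii) and (iii) still hold. The valve has reduced cost at least $(10^5-5\cdot10^4)s_k>0$, so only the goal is selected.

*The valve.* If the run never stops, $y_0$ stays negative and changes only when the valve is selected, each time by $+10/k$. So $\sum_kx^{[k]}_{\rm valve}/k<\infty$, and Kronecker's lemma gives part 3. ∎

### C. Proofs of Theorem 2 and Corollary 1

*Proof:* [Theorem 2] We proceed in three steps.

*Step 1: from labels to averages.* Suppose that $M$ never stops and that its counters after $t$ steps are $o(t)$. Round $t$ contains $2R$ loops that move the content of the clock. Each is traversed $t$ times, and one traversal takes three register instructions, that is, nine iterations. The rest of the round takes $o(t)$ iterations.

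By Lemma 2, the nine inner solutions of a traversal depend only on the loop, apart from the valve. Let $x^{(\ell)}$ be their mean over the $2R$ clock loops of copy $\ell$, with the valve coordinate set to zero. These two vectors are nonzero, have disjoint supports, and do not depend on the input.

Each $x^{(\ell)}$ uses exactly the capacity of the fuel and of every register. Its coordinates are at most $1/9$ and sum to $10/9$, and the starter coordinate is zero. So its load on any flag is at most $2500/9+1000/9<1000$. Hence it is feasible for $\mathcal P_{\rm LP}$ with cost $-(\lambda^\circ)^\top b$, and is optimal.

The valve has density zero, and a single round is a vanishing fraction of the elapsed time. For $k$ in round $t$ we therefore have

$$\bar x^{[k]}=(1-\theta_t)x^{(0)}+\theta_tx^{(1)}+o(1),\qquad \theta_t=\frac{\sum_{\tau\le t}\tau\,\ell_\tau}{\sum_{\tau\le t}\tau}. \tag{4}$$

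*Step 2: from the sequence to a word.* We build a computable infinite binary word in phases $n=1,2,\dots$. In phase $n$, append $1$ if the current frequency of ones is below $\beta_n$, and append $0$ otherwise. (The empty word has frequency zero.) Do this at least once, and end the phase as soon as the frequency is within $1/n$ of $\beta_n$.

A letter appended in phase $n$ changes the frequency by at most $1/n$, so each phase ends. During phase $n$ the frequency stays within $o(1)$ of the interval between $\beta_{n-1}$ and $\beta_n$. It therefore has the same lower and upper limits as $(\beta_n)$.

By universality, there is a fixed counter machine $U$ that takes a program for this word as input and computes its letters in order. For each letter $\ell$ it increments a counter $A_\ell$, initially zero, which it does not otherwise use.

*Step 3: from the word to labels.* The machine $M$ has the counters of $U$ and three more, $A',B,B'$. A *block* moves $A_1$ to $A'$ and back using states labelled $1$, and then does the same with $A_0$ using states labelled $0$. All states outside blocks are labelled $0$.

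Stage $n=0,1,\dots$ begins with $B=2^n$ and $A'=B'=0$, and has three parts.

1. Execute one instruction of $U$.
2. While $B>0$: decrement $B$, increment $B'$ twice, and run a block.
3. While $B'>0$: decrement $B'$, increment $B$, and run a block.

Let $L_n=A_0+A_1$ and $\rho_n=A_1/L_n$ during the blocks of stage $n$. Then $L_n\le n+1$ is nondecreasing and unbounded, and $\rho_{n+1}-\rho_n\to0$. By Step 2, $(\rho_n)$ has the same lower and upper limits as $(\beta_n)$.

Stage $n$ has $3\cdot2^n$ blocks. Counting the adjacent loop instructions, each takes $4L_n+O(1)$ steps, of which $4\rho_nL_n+O(1)$ are labelled $1$. In stage $n$ the counters are $O(2^n)$, while $t\ge2^nL_{n-1}$. So the counters are $o(t)$ and Step 1 applies.

Fix $i$ and let $t$ lie in stage $n\to\infty$. The stages before $n-i$ contain a fraction $O(2^{-i})$ of the steps so far. Being the earliest steps, they carry no larger a fraction of the weight in (4). Within any later block the weights $\tau$ agree up to a factor $1+o(1)$, so each complete block has weighted label frequency $\rho_n+o(1)$. The incomplete last block has negligible weight. Since $i$ is arbitrary, $\theta_t-\rho_n\to0$.

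As $\theta_{t+1}-\theta_t\to0$, the accumulation points of $\theta_t$ fill the interval $[\liminf\beta_n,\limsup\beta_n]$. The theorem follows from (4), because $M$ is fixed and only its input varies. ∎

*Proof:* [Corollary 1] For divergence, let $\beta_n$ alternate between $0$ and $1$. For an uncomputable limit, take a computable increasing sequence in $[0,1]$ with uncomputable limit, as constructed by Specker [16].

The Cauchy criterion for the computable sequence $\bar x^{[k]}$ is a $\Pi^0_3$ statement. For hardness, recall that finiteness of a computably enumerable set is $\Sigma^0_2$-complete [15, Ch. IV]. Hence every $\Pi^0_3$ statement is effectively equivalent to "all $W_i$ are finite", for uniformly enumerable sets $W_1,W_2,\dots$.

Enumerate the pairs $(i,w)$ with $w\in W_i$ without repetition, at most one at each even step and none at odd steps. Put $\beta_n=1/i$ if step $n$ yields a pair $(i,w)$, and $\beta_n=0$ otherwise. This sequence converges exactly when all $W_i$ are finite, which proves part 2.

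For part 3, let $\varepsilon=|x^{(1)}-x^{(0)}|/3$. Given a Turing machine, let $\beta_n$ be $1$ if it halts within $n$ steps and $0$ otherwise. The averages converge to $x^{(1)}$ or to $x^{(0)}$, according to whether it halts. A point within $\varepsilon$ of the limit would decide which. ∎

### D. Proof of Theorem 3

Apply Lemma 1, with $D=2$, to a fixed two-counter machine with undecidable halting problem. This gives five registers. Treat the stop state as a shift by zero that leads to itself.

A *move* of a state $q$ is a pair $(\mathbf a,q')$, one for each outcome. Here $\delta_k\mathbf a\in\mathbb R^5$ is the change in $z$ and $q'$ is the next state. The moves allowed at $z$ are exactly those that minimize $\mathbf a^\top z$.

*Codes.* Give each state $q$ a set $C_q$ of three rational points on the unit circle. Choose them so close to an equilateral triangle that

$$\min_{v\in C_q}v^\top r\le-|r|/3\qquad\text{for all }r\in\mathbb R^2. \tag{5}$$

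Rational points are dense on the circle, so we can also arrange that no two of all these points are equal or opposite. Fix $\mu\in(0,1)$ with $|v^\top v'|\le1-\mu$ for any two of them, and a rational $\epsilon>0$ with $64\epsilon^2\le\mu/2$.

If $|r|\le3\delta$ and $v$ attains the minimum in (5), then

$$|r+\delta v|^2\le|r|^2-\tfrac23\delta|r|+\delta^2\le8\delta^2. \tag{6}$$

*Options.* For each move $(\mathbf a,q')$ of $q$, the following vectors of $\mathbb R^2\times\mathbb R^2\times\mathbb R^5$ are *options of $q$*:

$$(-v,\ w,\ \epsilon\mathbf a)\quad\text{and}\quad(v',\ -w,\ -\epsilon\mathbf a),\qquad v,w\in C_q,\ v'\in C_{q'}.$$

All have norm at most $2$. Consider the iteration

$$y^{[k+1]}=y^{[k]}+s_kg^{[k]},\qquad g^{[k]}\in\arg\min_{g\text{ an option}}g^\top y^{[k]},\qquad k\ge K. \tag{7}$$

We claim that, for large $K$, it follows the register machine. More precisely, if the machine is in state $q$ with registers $z$ at time $k$, then

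$$y^{[k]}=(s_kv+r,\ r',\ \epsilon z),\qquad v\in C_q,\quad|r|\le3\delta_{k+1},\quad|r'|\le3\delta_k. \tag{8}$$

We define $y^{[K]}$ by (8) with $r=r'=0$.

Assume (8). By (2), $y^{[k]}/s_k=(v,0,0)+O(k^{-1/2})$. The inner product of $(v,0,0)$ with an option is $-1$ if the option begins with $-v$, and at least $-1+\mu$ otherwise. Hence $g^{[k]}=(-v,w,\epsilon\mathbf a)$ is an option of $q$. Among these options the minimization separates: $w$ minimizes $w^\top r'$, and $\mathbf a$ minimizes $\mathbf a^\top z$. In particular, $\mathbf a$ belongs to an allowed move $(\mathbf a,q')$.

Next, $y^{[k+1]}/s_k=(0,w,\epsilon\mathbf a)+O(k^{-1/2})$. The inner product of $(0,w,\epsilon\mathbf a)$ with an option is

- $-1-\epsilon^2|\mathbf a|^2$ for the options $(v',-w,-\epsilon\mathbf a)$;
- $-1+\epsilon^2|\mathbf a|^2>-1$ for those with middle entry $-w$ that belong to the other outcome of a test;
- at least $-1+\mu/2$ for all others.

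So $g^{[k+1]}=(v',-w,-\epsilon\mathbf a)$, where $v'$ minimizes $v'^\top r$ over $C_{q'}$. Therefore

$$y^{[k+2]}=\big(s_{k+2}v'+(r+\delta_{k+1}v'),\ \ r'+\delta_kw,\ \ \epsilon(z+\delta_k\mathbf a)\big).$$

Since $\sqrt8\,\delta_k\le3\delta_{k+2}$ for large $k$, (6) restores (8). This proves the claim. It also shows that $|y^{[k]}|\le2s_k$, and that the minimum in (7) is always negative.

*The program.* Let $h=\frac14(1,1,1,1,1,1,1,1,2,2)^\top$, a unit vector. The reflection that exchanges $h$ with the last coordinate vector is rational. Its first nine columns give an isometry $T$ from $\mathbb R^9$ onto $h^\perp$. Let $\Gamma$ consist of

- the vector $16h$;
- the vectors $Tg$, for the options $g$ of the states other than the stop state;
- the vectors $Tg-16h$, for the options $g$ of the stop state.

Vectors of the last kind are negative. Every other member of $\Gamma$ has a positive entry, since $h>0$ and each $Tg$ is nonzero and orthogonal to $h$.

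Put $b=10\cdot\mathbf 1$, so that $b+\gamma\ge0$ for all $\gamma\in\Gamma$. Define

$$V=\{0\}\cup\{(1,b+\gamma)\mid\gamma\in\Gamma\},\qquad X=\operatorname{conv}(V)\cap(\mathbb Z\times\mathbb R^{10}).$$

For $x=(x_0,S)$ let $Hx=S$. Assumption 2 holds, and $X,H,b$ do not depend on the input of the machine.

With $\eta=\sum_{k<K}s_k$ as before, set

$$\lambda^\circ=16\eta h-Ty^{[K]}>0,\qquad c^\top x=-\Pi x_0-(\lambda^\circ)^\top S.$$

Choose the rational number $\Pi>0$ so large that $0$ is not an inner solution when $|\lambda-\lambda^\circ|\le16\eta+2$. In that region every vertex inner solution has the form $(1,b+\gamma)$, where $\gamma$ minimizes $\gamma^\top(\lambda-\lambda^\circ)$ over $\Gamma$. Its residual $Hx-b$ is $\gamma$.

The stop state has two opposite options $\pm g$, and $(Tg-16h)+(-Tg-16h)+2(16h)=0$. Hence $(1,b)\in\operatorname{conv}(X)$. Every feasible point of $\mathcal P_{\rm LP}$ has $x_0\le1$ and $S\le b$, and all entries of $c$ are negative. So $(1,b)$ is the unique optimizer, and Assumption 1 holds.

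*The run.* We show by induction that the residual is $16h$ for $k<K$. If this has been so before time $k$, then

$$\lambda^{[k]}-\lambda^\circ=Ty^{[K]}-16h\sum_{i=k}^{K-1}s_i.$$

The inner product of this vector with $16h$ is at most $-256s_{K-1}$. With any other member of $\Gamma$ it is at least $-4s_K$. So $16h$ is chosen again, and finally $\lambda^{[K]}-\lambda^\circ=Ty^{[K]}$.

Whenever $\lambda^{[k]}-\lambda^\circ=Ty^{[k]}$, the member of $\Gamma$ made from an option $g$ has inner product $g^\top y^{[k]}$ with this vector, and $16h$ has inner product zero. The projection is inactive, because $\lambda^\circ+Ty^{[k]}\ge(4-4s_K)\mathbf 1$ for all $k\ge K$. Thus (1) reproduces (7) up to and including the first choice of an option of the stop state. These options give exactly the residuals $\gamma\le0$. A feasible inner solution therefore appears if and only if the machine stops. ∎

For Remark 3, take the function $y\mapsto\max_{\gamma\in\Gamma}(-\gamma^\top y)$ and the starting point $-\lambda^\circ$, and mark the pieces that come from the stop state.
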